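\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[shortlabels]{enumitem}
\usepackage[hmargin=2cm,vmargin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\SSP}{\mathrm{SSP}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Sharp Tail Envelopes for Species Sampling Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete random probability measures are usually smoothed by a kernel before they are fitted to data, whereas the known sharp envelopes for their tails concern the unsmoothed measure. Our first contribution extends the envelopes of Palacios Ram\'irez, de Carvalho and Guti\'errez from the normalized generalized gamma (NGG) process to kernel mixtures over any species sampling process whose weights vary regularly with index in $(0,1)$. The envelopes are governed by the total variation length of a curve of tilted centering distributions. They hold for every kernel with a continuous prior mean, and they are attained, with the exact constant, under either a hazard rate ordering or a moment condition. Our second contribution concerns regular variation. No discrete species sampling process with a continuous centering has a regularly varying tail, which corrects a published claim about the NGG process. For scale mixtures of regularly varying kernels over the processes above, we give a necessary and sufficient integral test.
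\end{abstract}

\section{Introduction}
Nonparametric mixtures are increasingly applied to data whose largest values matter most \citep[e.g.,][]{palacios,nieto}. In a dominated model, any property that has prior probability one survives conditioning on a finite sample. The almost sure tail behavior of the prior is therefore an assumption that the data cannot overrule.

We begin with what is known. \citet{doss} showed that a Dirichlet process has far lighter tails than its centering distribution $G_0$. \citet{palacios} found exact lower and upper envelopes for the other members of the normalized generalized gamma (NGG) family of \citet{lijoi}. They conjectured a similar result for regularly varying Laplace exponents, and asked which random measures inherit regular variation from their centering. Both papers write the tail as a time-changed subordinator, so that the growth theorems of \citet{fristedt} and \citet{fp} apply. The tail of a mixture has no such representation, because every atom contributes at every threshold. For mixtures, \citet{li} studied the tail index on a logarithmic scale, and left open the case of NGG mixing with a polynomial centering.

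The first contribution of this paper is an envelope theorem for the mixture itself. It covers NGG, Pitman--Yor and Gibbs-type processes with a positive discount, and all normalized subordinators whose Laplace exponent varies regularly with index in $(0,1)$. The key observation is that the factor $|\log\{1-G_0(y)\}|$ in the known envelopes is the total variation length of the curve $z\mapsto G_0(\cdot\mid\theta>z)$, $z\leq y$. Every kernel has such a curve, and its length is the clock on which the tail fluctuates. For kernels ordered by hazard rate, the resulting envelopes are exact with no moment or regular variation assumption on the kernel or the centering. Point-mass kernels give back the main theorem of \citet{palacios}, together with the extension they conjectured.

The second contribution is a study of when these tails vary regularly. We show that the mixing measure never has this property, and that a scale mixture can have it only with the index of its kernel. In particular, Corollary~3 and Theorem~4~a) of \citet{palacios} do not hold as stated, although their logarithmic versions do.

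Some terminology will be needed. We write $\bar F=1-F$ for the tail of a distribution function $F$. The tail is regularly varying with index $\alpha\geq0$, written $\bar F\in\RV_{-\alpha}$, if $\bar F(xy)/\bar F(y)\to x^{-\alpha}$ as $y\to\infty$ for all $x>0$ \citep{bgt}. The symbol $\sim$ between functions means that their ratio tends to one, and $\asymp$ that it stays between two positive constants.

Section~\ref{sec:main} states the envelope theorem and works out examples. Section~\ref{sec:cons} treats tail indices and regular variation, and Section~\ref{sec:end} concludes. The proofs are collected in the Appendix.

\section{Tails of species sampling mixtures}\label{sec:main}
\subsection{On the tails of the mixing measure}
\noindent\textbf{Species sampling representations}: By a species sampling process on a measurable space $\Theta$ we mean
\begin{equation}\label{ssp}
G=\sum_{j=1}^\infty p_j\delta_{\theta_j},\qquad p_1\geq p_2\geq\dots>0,\qquad \sum_j p_j=1,
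\end{equation}
where the $\theta_j$ are independent with law $G_0$, and independent of the random weights. Let $\nu$ be the L\'evy measure of a subordinator, and put
$$\bar\nu(x)=\nu(x,\infty),\qquad \Phi(\lambda)=\int_0^\infty(1-e^{-\lambda x})\,\nu(\dif x).$$
Assume that $\Phi$ varies regularly at infinity with index $D\in(0,1)$. We write $G\sim\SSP(\Phi,G_0)$ if, for some random variable $Z\in(0,\infty)$,
\begin{equation}\label{class}
\#\{j:Zp_j>x\}\sim\bar\nu(x)\quad\text{as }x\downarrow0,\quad\text{a.s.}
\end{equation}
Replacing $\nu$ on $(1,\infty)$ by $x^{-1-D}\dif x$ does not affect \eqref{class}. We may therefore assume, and do throughout, that $\Phi$ also varies regularly with index $D$ at zero.

A normalized driftless subordinator with a Laplace exponent of index $D$ at infinity satisfies \eqref{class}, with $Z$ its total mass, by the strong law for Poisson processes. For instance, the $\mathrm{NGG}(M,\tau,D,G_0)$ process normalizes the jumps on $[0,M]$ of a subordinator $S$ with exponent $(\lambda+\tau)^D-\tau^D$, and one can take $\Phi(\lambda)=M\lambda^D$ and $Z=S(M)$. For Pitman--Yor and Gibbs-type processes with discount $D$, one can take $\Phi(\lambda)=\lambda^D$, and $Z^{-D}$ is the $D$-diversity \citep[Chapters~3--4]{pitman}.

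\medskip\noindent\textbf{Envelopes for the NGG process}: Put $c_D=D(1-D)^{(1-D)/D}$. The result to be improved is the following, where the lower envelope is written in an asymptotically equivalent form.

\begin{theorem}[Tails of the NGG process]\label{old}
Let $G\sim\mathrm{NGG}(M,\tau,D,G_0)$, with $D\in(0,1)$ and $G_0$ continuous on $\mathbb R$, and let $t=M\bar G_0(y)$. Almost surely, as $y$ increases to the right endpoint of $G_0$,
$$\liminf\frac{\bar G(y)}{t^{1/D}(\log|\log t|)^{1-1/D}}=\frac{c_D}{S(M)},\qquad
\limsup\frac{\bar G(y)}{t^{1/D}|\log t|^{r/D}}=\begin{cases}0,&r>1,\\ \infty,&r\leq1.\end{cases}$$
\end{theorem}
\begin{proof}This is Theorem~2 of \citet{palacios}.\end{proof}

\subsection{On the tails of the mixture}
\noindent\textbf{A scale and a clock}: Let $K(\cdot\mid\theta)$, $\theta\in\Theta$, be a measurable family of distribution functions on $\mathbb R$, and put $k_y(\theta)=1-K(y\mid\theta)$. The mixture $F$ and its prior mean $F_0$ have tails
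$$\bar F(y)=\int k_y\,\dif G,\qquad \bar F_0(y)=\int k_y\,\dif G_0.$$
We assume throughout that $F_0$ is continuous. Limits in $y$ are taken as $y\uparrow y^*=\sup\{y:F_0(y)<1\}$. For $y<y^*$ define
$$\Psi_y(\lambda)=\int\Phi(\lambda k_y)\,\dif G_0,\qquad a(y)=\frac1{\Psi_y^{-1}(1)},\qquad Q_y(\dif\theta)=\Phi\Big\{\frac{k_y(\theta)}{a(y)}\Big\}\,G_0(\dif\theta).$$
The scale $a(y)$ is the typical size of $\bar F(y)$, and the probability measure $Q_y$ locates the atoms responsible for it. The clock is the length of the curve traced by these measures,
$$V(y)=\sup_{n\geq1}\ \sup_{z_0<\dots<z_n\leq y}\ \sum_{i=1}^n\|Q_{z_i}-Q_{z_{i-1}}\|,$$
where $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$. It is always finite and continuous (Lemma~\ref{clock}). When $V(y)>1$, the envelopes are
$$l(y)=\frac{\log V(y)}{\Psi_y^{-1}\{\log V(y)\}},\qquad u_r(y)=\frac1{\Psi_y^{-1}\{V(y)^{-r}\}}.$$
If $\Phi(\lambda)=M\lambda^D$, then $Q_y$ has $G_0$-density proportional to $k_y^D$, and
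\begin{equation}\label{power}
a=m^{1/D},\qquad l=m^{1/D}(\log V)^{1-1/D},\qquad u_r=m^{1/D}V^{r/D},\qquad\text{where }m(y)=M\int k_y^D\,\dif G_0.
\end{equation}

\noindent\textbf{Two classes of kernels}: Either of the following conditions will make the envelopes exact.
\begin{itemize}
\item[(C1)] \emph{Hazard rate order.} The set $\Theta$ is an interval and, for some $y_0<y^*$, we have $k_z(\theta)k_y(\theta')\leq k_y(\theta)k_z(\theta')$ whenever $y_0\leq y<z$ and $\theta<\theta'$.
\item[(C2)] \emph{Moment condition.} For some $\gamma\in(0,D)$, we have $\int k_y^\gamma\,\dif G_0=O\{\bar F_0(y)\}$.
\end{itemize}
Condition (C1) is total positivity of order two \citep{karlin}, and it places no restriction on $G_0$. It holds for point masses and for location families with a log-concave density. It holds for scale families $k_y(\sigma)=\bar K(y/\sigma)$ with $v\mapsto\bar K(e^v)$ log-concave, which include the normal, gamma, Weibull, lognormal, Student, Pareto, Burr and $F$ kernels. Condition (C2) requires no structure on $\Theta$.

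\begin{theorem}[Tails of species sampling mixtures]\label{main}
Let $G\sim\SSP(\Phi,G_0)$, and let $K$ be any kernel for which $F_0$ is continuous. Each of the following holds almost surely.
\begin{enumerate}[a)]
\item If $V$ is bounded, then $\bar F(y)/a(y)$ converges to a random limit in $(0,\infty)$.
\item If $V$ is unbounded, then $\liminf\bar F(y)/l(y)\geq c_D/Z$, and $\bar F(y)/u_r(y)\to0$ for $r>1$.
\item If $V$ is unbounded and either (C1) or (C2) holds, then
$$\liminf_{y\uparrow y^*}\frac{\bar F(y)}{l(y)}=\frac{D(1-D)^{(1-D)/D}}{Z},\qquad
\limsup_{y\uparrow y^*}\frac{\bar F(y)}{u_r(y)}=\begin{cases}0,&r>1,\\ \infty,&r\leq1.\end{cases}$$
\item In the setting of c), let $\Phi(\lambda)=M\lambda^D$ and let $\psi$ be positive and nondecreasing. Then
$$\limsup_{y\uparrow y^*}\frac{\bar F(y)}{[m(y)\,\psi\{V(y)\}]^{1/D}}=\begin{cases}0,&\int_1^\infty\dif v/\psi(v)<\infty,\\ \infty,&\int_1^\infty\dif v/\psi(v)=\infty.\end{cases}$$
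\end{enumerate}
\end{theorem}

Three points help in reading the theorem.
\begin{itemize}
\item Under (C1), parts a) and c) form a dichotomy for all centerings. Either the tail is asymptotic to a random multiple of $a$, or it oscillates forever between the two envelopes.
\item The conditions enter only through Lemma~\ref{sep}, which shows that the overlap of $Q_y$ and $Q_z$ decays exponentially in $V(z)-V(y)$. Thus the curve cannot accumulate length by going around in loops.
\item Some condition is needed in c). If $G_0$ has two atoms and the ratio of the two kernel tails oscillates between $1$ and $2$, then $V$ is unbounded but $\bar F\asymp a$.
\end{itemize}

For the point-mass kernel $k_y(\theta)=\one\{\theta>y\}$ we have $F=G$, $\Psi_y=\bar G_0(y)\Phi$ and $Q_y=G_0(\cdot\mid\theta>y)$. Hence $\|Q_y-Q_z\|=1-\bar G_0(z)/\bar G_0(y)$ for $y<z$, and $V=|\log\bar G_0|$. Theorem~\ref{main} then reads as follows.

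\begin{corollary}[Tails of the mixing measure]\label{mixing}
Let $G\sim\SSP(\Phi,G_0)$ with $G_0$ continuous on $\mathbb R$, and let $t=\bar G_0(y)$. Almost surely,
$$\liminf_{y\uparrow y^*}\frac{\bar G(y)\,\Phi^{-1}(t^{-1}\log|\log t|)}{\log|\log t|}=\frac{c_D}Z,\qquad
\limsup_{y\uparrow y^*}\bar G(y)\,\Phi^{-1}\Big(\frac1{t|\log t|^r}\Big)=\begin{cases}0,&r>1,\\ \infty,&r\leq1.\end{cases}$$
\end{corollary}

This contains Theorem~\ref{old} and the regularly varying case conjectured in \citet[Section~6]{palacios}. For normalized subordinators it can also be obtained from classical results \citep[Theorems~9 and~11]{bertoin}, so the main novelty of Theorem~\ref{main} lies in the kernel. The closest law of the iterated logarithm with a kernel that we know of is that of \citet{iksanov}, for power functions integrated against an inverse stable subordinator.

In the examples we take $\Phi(\lambda)=\lambda^D$. By \eqref{power}, it is enough to know $m$ up to asymptotic equivalence and $V$ up to constants, and Table~\ref{tab} records both. From now on, a \emph{scale mixture} has $k_y(\sigma)=\bar K(y/\sigma)$ and $G_0$ continuous on $(0,\infty)$, where $K$ is the law of a variable $U$ with $P(U=0)=0$ and $P(U>0)>0$. We write $U_+=\max(U,0)$.

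\begin{example}[Light kernel, heavy centering]\label{light}\normalfont
Consider a scale mixture with $\bar G_0\in\RV_{-\alpha}$, $\alpha>0$, and $\E(U_+^s)<\infty$ for some $s>\alpha/D$. The lemma of \citet{breiman} states that $P(\sigma W>y)\sim\E(W_+^\alpha)\bar G_0(y)$ if $\sigma$ has law $G_0$, $W$ is independent of $\sigma$, and $W_+$ has a finite moment of order greater than $\alpha$. For $\gamma>\alpha/s$ it applies to a variable $W$ with tail $\bar K^\gamma$, and gives
$$\int k_y^\gamma\,\dif G_0\sim\kappa_\gamma\bar G_0(y),\qquad\kappa_\gamma=\alpha\int_0^\infty u^{\alpha-1}\bar K(u)^\gamma\,\dif u.$$
So (C2) holds, $V\asymp\log y$ by Lemma~\ref{sep}, and
$$\liminf_{y\to\infty}\frac{\bar F(y)}{\bar G_0(y)^{1/D}(\log\log y)^{1-1/D}}=\kappa_D^{1/D}\,\frac{c_D}Z\quad\text{a.s.}$$
If $\bar G$ were in $\RV_{-\alpha/D}$, the kernel would instead contribute the factor $\E(U_+^{\alpha/D})$. For the standard exponential kernel with $\alpha=1$ and $D=1/2$, that factor is $2$, whereas $\kappa_D^{1/D}=4$.

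The same argument gives (C2) for normal location--scale mixtures with a centered normal--inverse-gamma $G_0$. There the location is $\sigma$ times an independent normal variable, which is added to $W$.
\end{example}

Under (C1) there is a simple way to evaluate the clock. If $\|Q_{y_n}-Q_{y_{n+1}}\|$ has a limit in $(0,1)$ along an increasing sequence, then $V(y_n)\asymp n$. The lower bound follows from the definition of $V$, and the upper bound from Lemma~\ref{sep}. That lemma also shows that $V$ is bounded if $Q_y$ converges in total variation.

\begin{example}[Pareto kernels]\label{pareto}\normalfont
Let $\bar G_0(\sigma)=\sigma^{-\alpha}$ for $\sigma\geq1$. For any scale mixture and $y>0$,
\begin{equation}\label{mpareto}
m(y)=\alpha y^{-\alpha}\int_0^yu^{\alpha-1}\bar K(u)^D\,\dif u.
\end{equation}
Take $\bar K(u)=\min(1,u^{-\beta})$ for $u>0$. The case $\beta>\alpha/D$ falls under Example~\ref{light}. If $\beta<\alpha/D$, then $Q_y$ converges in total variation to the law with $G_0$-density proportional to $\sigma^{\beta D}$, so $y^\beta\bar F(y)$ has a positive finite limit. If $\beta=\alpha/D$, the law of $\log\sigma$ under $Q_y$ is within $o(1)$ in total variation of the uniform law on $(0,\log y)$. Taking $\log y_n=2^n$ gives $V\asymp\log\log y$, and a third logarithm appears:
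$$\liminf_{y\to\infty}\frac{y^\beta\bar F(y)}{(\alpha\log y)^{1/D}(\log\log\log y)^{1-1/D}}=\frac{c_D}Z\quad\text{a.s.}$$
The shape mixture $k_y(\theta)=y^{-\theta}$, $y\geq1$, satisfies (C1) in the parameter $-\theta$. With a standard exponential centering, $Q_y$ is exponential with rate $1+D\log y$, and again $V\asymp\log\log y$.
\end{example}

\begin{example}[Normal location mixtures]\normalfont
Let $K(\cdot\mid\theta)=N(\theta,1)$ and $G_0=N(0,1)$, and let $R$ be Mills' ratio. Put $x=y/(1+D)$. Completing the square shows that, under $Q_y$, the density of $w=\theta-Dx$ is proportional to $\{R(x-w)/R(x)\}^De^{-(1+D)w^2/2}$. The first factor tends to one, and is at most a constant times $(1+|w|)e^{Dw^2/2}$. Dominated convergence gives the formula for $m$ in Table~\ref{tab}, and shows that $Q_y$ is within $o(1)$ of $N\{Dx,1/(1+D)\}$ in total variation. Taking $y_n=n$ gives $V\asymp y\asymp|\log m|^{1/2}$. Substituting $m$ for $t$ in Theorem~\ref{old} would therefore give both the wrong constant and the wrong critical value of $r$.
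\end{example}

\begin{table}[ht]
\centering\small
\caption{\label{tab}Ingredients of the envelopes \eqref{power} when $\Phi(\lambda)=\lambda^D$.}
\medskip
\begin{tabular}{llll}
\hline\hline
\textbf{Kernel}&\textbf{Centering}&$m(y)\sim$&$V(y)\asymp$\\ \hline
Point mass&Continuous&$\bar G_0(y)$&$|\log\bar G_0(y)|$\\
Scale, as in Example~\ref{light}&$\RV_{-\alpha}$&$\kappa_D\bar G_0(y)$&$\log y$\\
Pareto scale, $\beta=\alpha/D$&Pareto&$\alpha y^{-\alpha}\log y$&$\log\log y$\\
Pareto scale, $\beta<\alpha/D$&Pareto&$\alpha y^{-\beta D}/(\alpha-\beta D)$&$1$\\
Pareto shape&Exponential&$1/(D\log y)$&$\log\log y$\\
Normal location&Normal&$(1+D)^{D-1/2}(2\pi y^2)^{-D/2}e^{-Dy^2/(2+2D)}$&$y$\\
\hline\hline
\end{tabular}
\end{table}

\section{Consequences and further results}\label{sec:cons}
\subsection{Tail indices}
The clock never runs faster than $\log(1/a)$, so the fluctuations disappear on a logarithmic scale. Neither (C1) nor (C2) is needed for this.

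\begin{corollary}[Logarithmic tails]\label{index}
Let $G\sim\SSP(\Phi,G_0)$.
\begin{enumerate}[a)]
\item For every kernel with $F_0$ continuous, $\log\bar F(y)=\log a(y)+O\{\log|\log a(y)|\}$ almost surely.
\item For a scale mixture with $-\log\bar G_0(y)/\log y\to\alpha\in(0,\infty)$ and $-\log\bar K(y)/\log y\to\beta\in(0,\infty]$, we have $-\log\bar F(y)/\log y\to\min(\beta,\alpha/D)$ almost surely.
\end{enumerate}
\end{corollary}
For scale mixtures, part b) identifies the index in the polynomial case left open by \citet[Section~3]{li}. The value $\alpha/D$ for light kernels is the one given by \citet{palacios}.

\subsection{Regular variation}
Regular variation asks for more than a logarithmic index, and it fails when a single remote atom outweighs all the others. Parts a) and b) below hold for arbitrary weights, and so include the Dirichlet process.

\begin{theorem}[Regular variation comes only from the kernel]\label{rv}
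Let $G$ be as in \eqref{ssp}, with $G_0$ continuous on $\mathbb R$.
\begin{enumerate}[a)]
\item Almost surely, $\liminf\bar G(y)/\bar G(y-)=0$ as $y$ increases to the right endpoint of $G_0$. In particular, $\bar G$ is not regularly varying.
\item For a scale mixture, let $\beta=\sup\{s\geq0:\E(U_+^s)<\infty\}$. Almost surely, $\bar F\in\RV_{-\rho}$ implies $\rho=\beta$. In particular, if $\beta=\infty$, then $\bar F$ is almost surely not regularly varying.
\item For a scale mixture with $G\sim\SSP(\Phi,G_0)$ and $\bar K\in\RV_{-\beta}$, let
$$\mathcal I=\int_0^\infty\Phi\{1/a(\sigma)\}\,G_0(\dif\sigma).$$
If $\mathcal I<\infty$, then $\bar F\in\RV_{-\beta}$ almost surely. If $\mathcal I=\infty$, then $\bar F$ is almost surely not regularly varying.
\end{enumerate}
\end{theorem}

The theorem relates to earlier work and to the examples as follows.
\begin{itemize}
\item Part a) contradicts Corollary~3 of \citet{palacios}, which asserts that $\bar G\in\RV_{-\alpha/D}$ when $\bar G_0\in\RV_{-\alpha}$. Part b), with an exponential kernel and a Pareto centering, contradicts their Theorem~4~a). Their argument starts from the correct relation $\bar G=\bar G_0^{\{1+o(1)\}/D}$, but a factor $\bar G_0^{o(1)}$ need not be slowly varying. Their envelope theorem is unaffected.
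\item Part a) also answers their question on the inheritance of regular variation, within the class \eqref{ssp}. In fact $G$ lies in no maximum domain of attraction, since that would require $\bar G(y)/\bar G(y-)\to1$ \citep[Theorem~3.1.3]{ekm}.
\item If $\Phi(\lambda)=\lambda^D$, then $\mathcal I=\int\dif G_0/m$. The Pareto scale mixture of Example~\ref{pareto} is thus regularly varying exactly when $\beta<\alpha/D$. At the critical index both outcomes occur: if $\bar K(u)\sim u^{-\alpha/D}\log u$, then \eqref{mpareto} gives $m\asymp y^{-\alpha}(\log y)^{1+D}$ and $\mathcal I<\infty$.
\item Parts a) and c) are in the spirit of the results of \citet{kesten} and \citet{erickson} on dominant summands of random walks with infinite mean. For subordinators, \citet{kevei} compare jumps with sums of jumps in distribution.
\end{itemize}

\section{Concluding remarks}\label{sec:end}
We have shown that two deterministic functions, a scale and a clock, control the tail of a mixture with regularly varying weights. The constant $c_D$ and the threshold $r=1$ of the NGG process are common to all the mixtures in Theorem~\ref{main}~c), while the clock varies widely with the kernel. The theorem also applies to a coordinate, a norm or any other real function of a multivariate mixture, since its law is again a mixture, provided that its prior mean is continuous.

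Two problems remain. Our envelopes do not cover slowly varying $\Phi$, and hence Dirichlet process mixtures, because Lemma~\ref{sep} uses a positive lower scaling exponent. Also, for kernels outside (C1) and (C2) with an unbounded clock, we prove only the bounds in Theorem~\ref{main}~b). An exact result for those kernels would need a clock that discounts loops of the curve $Q_y$.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\subsection{Auxiliary lemmata}
For measurable $g\geq0$ write $G(g)=\int g\,\dif G$ and $\Psi(g)=\int\Phi(g)\,\dif G_0$. Put $f_y=k_y/a(y)$ and $q_y=\Phi(f_y)$, so that $\Psi(f_y)=1$ and $q_y$ is the density of $Q_y$. The letters $c$ and $C$ denote positive finite constants that may change from line to line.

\begin{lemma}[Scaling]\label{scaling}
There is $b\in(0,1)$, and for each $\eta>0$ there is $C$, such that for all $x>0$ and $s\geq1$,
\begin{equation}\label{scale}
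s^b\leq\frac{\Phi(sx)}{\Phi(x)}\leq s,\qquad C^{-1}s^{D-\eta}\leq\frac{\Phi(sx)}{\Phi(x)}\leq Cs^{D+\eta}.
\end{equation}
Moreover, $\bar\nu$ varies regularly at zero with index $-D$, and $\bar\nu(1/x)\geq c\,\Phi(x)$ for all $x>0$.
\end{lemma}
\begin{proof}
The function $x\Phi'(x)/\Phi(x)$ is continuous with values in $(0,1]$. It tends to $D$ at zero and at infinity by the monotone density theorem. Integrating it against $\dif x/x$ gives \eqref{scale}. Since $\Phi(x)=x\int_0^\infty e^{-xu}\bar\nu(u)\,\dif u$, Karamata's Tauberian theorem and the monotone density theorem give $\Phi(x)\sim\Gamma(1-D)\bar\nu(1/x)$ at both ends \citep[Section~1.7]{bgt}. The remaining claims follow.
\end{proof}

Let $J_1\geq J_2\geq\cdots$ be the points of a Poisson process with intensity $\nu$, independent of the weights and atoms of $G$. Using the same atoms, put $X=\sum_jJ_j\delta_{\theta_j}$. Comparisons of this kind between exchangeable and independent increments go back to \citet{kallenberg}. The pairs $(J_j,\theta_j)$ form a Poisson process with intensity $\nu\otimes G_0$, and we use the following standard facts \citep{last}. The restrictions of $X$ to disjoint sets are independent. If $\Psi(g)<\infty$, then $X(g)<\infty$ a.s.\ and $\E e^{-X(g)}=e^{-\Psi(g)}$. Finally, for measurable $h\geq0$, the Mecke formula states that
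$$\E\sum_jh(J_j,\theta_j,X-J_j\delta_{\theta_j})=\iint\E\,h(x,\theta,X)\,\nu(\dif x)\,G_0(\dif\theta).$$

\begin{lemma}[Poisson comparison]\label{poisson}
Almost surely $Zp_j/J_j\to1$, so $G$ lies between two random positive multiples of $X$. If $\sum_n\Psi(g_n)<\infty$, then $G(g_n)\to0$ a.s.
\end{lemma}
\begin{proof}
By the strong law, $\#\{i:J_i>x\}\sim\bar\nu(x)$ as $x\downarrow0$. Given $\epsilon>0$, \eqref{class} and regular variation imply that $\#\{i:Zp_i>(1+\epsilon)x\}\leq\#\{i:J_i>x\}$ for small $x$. At $x=J_j$ the right side is less than $j$, so $Zp_j\leq(1+\epsilon)J_j$ for large $j$. The reverse comparison is symmetric. For the last claim, $\E\sum_n\{1-e^{-X(g_n)}\}\leq\sum_n\Psi(g_n)<\infty$, so $X(g_n)\to0$ a.s.
\end{proof}

The next estimate uses the usual exponential tilting. Put $X_\delta=\sum_jJ_j\one\{J_j\leq\delta\}\delta_{\theta_j}$ and
$$\Lambda(x)=\sup_{s>0}(s^D-sx)=(c_D/x)^{D/(1-D)}.$$

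\begin{lemma}[Small values]\label{small}
Suppose that $L_n=\Psi(g_n)$ is finite and tends to infinity. For fixed $x,\delta>0$,
$$e^{-\{\Lambda(x)+o(1)\}L_n}\leq P\{X(g_n)\leq xL_n\}\leq P\{X_\delta(g_n)\leq xL_n\}\leq e^{-\{\Lambda(x)+o(1)\}L_n}.$$
\end{lemma}
\begin{proof}
Fix $s>0$. Since $G_0$ is a probability measure, the set $\{g_n\leq R\}$ contributes $O(1)$ to $\Psi(g_n)$ and $\Psi(sg_n)$. Off this set, $\Phi(sg_n)/\Phi(g_n)$ is uniformly close to $s^D$ if $R$ is large. Hence $\Psi(sg_n)/L_n\to s^D$. The upper bound now follows from Markov's inequality and $\E e^{-sX_\delta(g_n)}\leq e^{\bar\nu(\delta)-\Psi(sg_n)}$, on optimizing over $s$.

For the lower bound, take $0<x'<x$ and $s$ with $Ds^{D-1}=x'$. Let $P_n$ have density $e^{-sX(g_n)+\Psi(sg_n)}$ with respect to $P$. For $|t|<s$, we have $L_n^{-1}\log\E_{P_n}e^{tX(g_n)}\to s^D-(s-t)^D$, and this limit has derivative $x'$ at $t=0$. By Chernoff's inequality, $X(g_n)/L_n\to x'$ in $P_n$-probability. For $0<\epsilon<x-x'$, it follows that
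$$P\{X(g_n)\leq xL_n\}\geq e^{s(x'-\epsilon)L_n-\Psi(sg_n)}P_n\{|X(g_n)/L_n-x'|\leq\epsilon\}=e^{-\{\Lambda(x')+s\epsilon+o(1)\}L_n}.$$
Let $\epsilon\downarrow0$ and then $x'\uparrow x$.
\end{proof}

\begin{lemma}[Properties of the clock]\label{clock}
The function $a$ is continuous, nonincreasing and bounded, and $a(y)\to0$. The function $V$ is finite and continuous on $(-\infty,y^*)$. For $y<z<y^*$,
\begin{gather}
V(z)-V(y)\leq\log\{a(y)/a(z)\},\label{speed}\\
\Psi\Big(\sup_{y\leq x<z}f_x\Big)\leq1+\{V(z)-V(y)\},\qquad\Psi\Big(\inf_{y\leq x<z}f_x\Big)\geq1-\{V(z)-V(y)\}.\label{bracket}
\end{gather}
\end{lemma}
\begin{proof}
Continuity of $F_0$ makes $y\mapsto k_y$ continuous in $L^1(G_0)$, with $k_y\to0$ as $y\uparrow y^*$. So $\Psi_y(\lambda)$ is jointly continuous and decreases to zero in $y$. It increases strictly from zero to infinity in $\lambda$, and is at most $\Phi(\lambda)$. This gives the claims on $a$. Next, $f_y\wedge f_z\geq\{a(z)/a(y)\}f_z$, so \eqref{scale} yields
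$$\|Q_y-Q_z\|=1-\int q_y\wedge q_z\,\dif G_0\leq1-\frac{a(z)}{a(y)}\leq\log\frac{a(y)}{a(z)}.$$
Summing over partitions shows that $V$ is finite and satisfies \eqref{speed}, and so is continuous.

For $y=x_0<\dots<x_n<z$ we have
$$q_y-\sum_i(q_{x_{i-1}}-q_{x_i})_+\leq\min_iq_{x_i}\leq\max_iq_{x_i}\leq q_y+\sum_i(q_{x_i}-q_{x_{i-1}})_+.$$
Each of the two sums has integral at most $V(z)-V(y)$. Since $x\mapsto f_x(\theta)$ is right-continuous, the supremum and infimum in \eqref{bracket} may be taken over a countable dense set. Monotone convergence completes the proof.
\end{proof}

The following lemma is the key to exactness. Under (C2), $y_0$ denotes any point below $y^*$.

\begin{lemma}[Length forces separation]\label{sep}
Under (C1) or (C2),
\begin{equation}\label{overlap}
1-\|Q_y-Q_z\|=\int q_y\wedge q_z\,\dif G_0\leq Ce^{-c\{V(z)-V(y)\}},\qquad y_0\leq y<z<y^*.
\end{equation}
Under (C2), in addition, $V\asymp|\log\bar F_0|$ as $y\uparrow y^*$.
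\end{lemma}
\begin{proof}
Assume (C1). Composing $k_y$ with the quantile function of $G_0$ preserves (C1) and all the integrals involved. So we may take $G_0$ uniform on $(0,1)$. Let $B=(0,\theta]$ be an initial segment, let $y_0\leq y<z<y^*$, and put $v=\|Q_y-Q_z\|$. We claim that
\begin{equation}\label{either}
Q_z(B)\leq(1-bv)\,Q_y(B)\qquad\text{or}\qquad Q_y(B^c)\leq(1-bv)\,Q_z(B^c).
\end{equation}
Both measures are carried by $\{k_y>0\}$, and in proving \eqref{either} we intersect all sets with this one. There $h=f_z/f_y$ is nondecreasing by (C1). Thus $B_0=\{h<1\}=\{q_z<q_y\}$ is an initial segment, and $v=Q_y(B_0)-Q_z(B_0)$. On $B_0$, \eqref{scale} gives $h\leq q_z/q_y\leq h^b$, whence
$$b(1-h)\leq1-q_z/q_y\leq1-h.$$
Suppose that $B\subseteq B_0$. Since $1-h$ is nonincreasing, its $Q_y$-average over $B$ is at least its average over $B_0$, which is at least its integral over $B_0$. Therefore
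$$Q_y(B)-Q_z(B)\geq b\int_B(1-h)\,\dif Q_y\geq b\,Q_y(B)\int_{B_0}(1-h)\,\dif Q_y\geq bv\,Q_y(B).$$
Otherwise $B^c\subseteq B_0^c$. On $B_0^c$ the function $1-1/h$ is nonnegative and nondecreasing, and $b(1-1/h)\leq1-q_y/q_z\leq1-1/h$. The same argument under $Q_z$ gives $Q_z(B^c)-Q_y(B^c)\geq bv\,Q_z(B^c)$. This proves \eqref{either}.

By \eqref{either}, $x\mapsto Q_x(B)$ is nonincreasing. Moreover, as long as it stays in $(0,1)$, a step of size $v$ in total variation multiplies the odds $Q_x(B)/Q_x(B^c)$ by at most $e^{-bv}$. Now let $\omega$ be the integral in \eqref{overlap}, which we may assume positive, and choose $B$ with $\int_Bq_y\wedge q_z\,\dif G_0=\omega/2$. Then $Q_z(B)\geq\omega/2$ and $Q_y(B^c)\geq\omega/2$, so $0<Q_x(B)<1$ for $y\leq x\leq z$. Multiplying the bounds on the odds along a partition of $[y,z]$, and optimizing over partitions, we get
$$\frac{\omega^2}4\leq Q_z(B)\,Q_y(B^c)\leq e^{-b\{V(z)-V(y)\}}Q_y(B)\,Q_z(B^c)\leq e^{-b\{V(z)-V(y)\}}.$$
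This is \eqref{overlap}.

Assume now (C2). Put $t_y=\bar F_0(y)$ and fix $\gamma'\in(\gamma,D)$. By \eqref{scale}, $k\Phi(\lambda)\leq\Phi(\lambda k)\leq Ck^{\gamma'}\Phi(\lambda)$ for $0\leq k\leq1$. Taking $k=k_y$ and $\lambda=1/a(y)$ and integrating, we get $\Phi\{1/a(y)\}\asymp1/t_y$. Hence $q_y\leq Ck_y^{\gamma'}/t_y\leq C/t_y$. With $s=\gamma/\gamma'\in(0,1)$,
$$\int q_y\wedge q_z\,\dif G_0\leq\int q_y^{1-s}q_z^s\,\dif G_0\leq Ct_y^{s-1}t_z^{-s}\int k_z^\gamma\,\dif G_0\leq C(t_z/t_y)^{1-s}.$$
By \eqref{scale} and \eqref{speed}, $t_z/t_y\leq C\{a(z)/a(y)\}^b\leq Ce^{-b\{V(z)-V(y)\}}$. This proves \eqref{overlap}, and also that $V=O(|\log\bar F_0|)$. Conversely, the last display shows that $V$ gains at least $1/2$ each time $\bar F_0$ falls by a suitable fixed factor.
\end{proof}

\begin{lemma}[Disjoint carriers]\label{disjoint}
Assume (C1) or (C2). Let $(y_i)$ be a sequence in $[y_0,y^*)$ with $\Delta_i=\inf_{j\neq i}|V(y_j)-V(y_i)|\geq1$ for all $i$. There are disjoint measurable sets $A_i$ with $Q_{y_i}(A_i^c)\leq Ce^{-c\Delta_i}$, where $c$ and $C$ do not depend on the sequence.
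\end{lemma}
\begin{proof}
Let $A_i=\{q_{y_i}>q_{y_j}\text{ for all }j\neq i\}$. Off $A_i$ we have $q_{y_i}\leq\sum_{j\neq i}q_{y_i}\wedge q_{y_j}$. By \eqref{overlap}, the integral of this sum is at most $2C\sum_{n\geq0}e^{-c(\Delta_i+n)}$.
\end{proof}

\begin{lemma}[Counting]\label{count}
Let $0\leq N_n'\leq N_n$ be random variables with $\mathrm{Var}\,N_n\leq\E N_n<\infty$, $\E N_n\to\infty$ and $\E N_n'\leq\epsilon\,\E N_n$. Then $N_n-N_n'$ is unbounded with probability at least $1-\epsilon$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, $N_n/\E N_n\to1$ a.s.\ along a subsequence. On the event that $N_n-N_n'$ is bounded, $N_n'/\E N_n\to1$ along that subsequence. By Fatou's lemma this event has probability at most $\epsilon$.
\end{proof}

\subsection{Proofs of the main results}
\noindent\textbf{Proof of Theorem~\ref{main} a)}: Let $\overline f_y$ and $\underline f_y$ be the supremum and infimum of $f_x$ over $y\leq x<y^*$. Letting $z\uparrow y^*$ in \eqref{bracket} shows that $\Psi(\overline f_y)$ and $\Psi(\underline f_y)$ are finite and tend to one. Hence $f_y$ converges $G_0$-a.e.\ to some $f_*$ with $\Psi(f_*)=1$. By Lemma~\ref{poisson}, $G(\overline f_y)<\infty$ a.s. Dominated convergence gives $\bar F(y)/a(y)=G(f_y)\to G(f_*)<\infty$. The limit is positive, because almost surely some atom falls in $\{f_*>0\}$.\qed

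\medskip\noindent\textbf{Proof of Theorem~\ref{main} b)}: We treat the lower envelope first. For $V(y)\geq e$, put $s_y=a(y)\Psi_y^{-1}\{\log V(y)\}$. By the definitions and \eqref{scale},
\begin{equation}\label{sy}
\Psi(s_yf_y)=\log V(y),\qquad1\leq s_y\leq\{\log V(y)\}^{1/b},\qquad\frac{\bar F(y)}{l(y)}=\frac{G(s_yf_y)}{\log V(y)}.
\end{equation}
Fix $0<x<c_D$, and choose $\eta\in(0,1)$ with $(1-\eta)\Lambda(x)>1$. Let $v_n=n^{1-\eta}$, so that $v_{n+1}-v_n\leq n^{-\eta}$. Let $I_n$ be the half-open interval $\{y:v_n\leq V(y)<v_{n+1}\}$, and put $h_n=\inf_{y\in I_n}f_y$.

Since $\Phi'$ decreases, $\Phi(su)-\Phi(su')\leq s\{\Phi(u)-\Phi(u')\}$ for $s\geq1$ and $u\geq u'\geq0$. Together with \eqref{bracket} and \eqref{sy}, this shows that for large $n$ and all $y\in I_n$,
$$\Psi(s_yh_n)\geq\log V(y)-s_yn^{-\eta}\geq\log v_n-1=:L_n.$$
Let $g_n$ be the multiple of $h_n$ with $\Psi(g_n)=L_n$. Then $g_n\leq s_yh_n\leq s_yf_y$, so $\bar F(y)/l(y)\geq G(g_n)/\log v_{n+1}$ on $I_n$.

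By Lemma~\ref{small}, $P\{X_\delta(g_n)\leq xL_n\}\leq n^{-(1-\eta)\Lambda(x)+o(1)}$, which is summable. So almost surely, for every rational $\delta>0$, we have $X_\delta(g_n)>xL_n$ eventually. Given $\epsilon\in(0,1)$, Lemma~\ref{poisson} provides a random rational $\delta$ with $ZG\geq(1-\epsilon)X_\delta$. Since $L_n\sim\log v_{n+1}$, it follows that $\liminf\bar F/l\geq(1-\epsilon)x/Z$. Let $\epsilon\downarrow0$ and $x\uparrow c_D$.

For the upper envelope, fix $1<r'<r$, and choose $\eta>0$ with $r'(D+\eta)/D<r$ and $r'(D-\eta)/D>1$. By \eqref{scale}, $\Psi\{V(y)^{-r'/D}f_y\}\geq V(y)^{-r}$ when $V(y)$ is large, so $u_r\geq aV^{r'/D}$ eventually. Let $f_n^*=\sup\{f_y:n\leq V(y)<n+1\}$, which has $\Psi(f_n^*)\leq2$ by \eqref{bracket}. For large $n$ and $n\leq V(y)<n+1$,
$$\bar F(y)/u_r(y)\leq G(n^{-r'/D}f_n^*),\qquad\Psi(n^{-r'/D}f_n^*)\leq Cn^{-r'(D-\eta)/D}.$$
The last bound is summable, so Lemma~\ref{poisson} gives $\bar F/u_r\to0$.\qed

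\medskip\noindent\textbf{Proof of Theorem~\ref{main} c) and d)}: In each step we specify levels $v_i\uparrow\infty$. For large $i$ we choose $y_i\geq y_0$ with $V(y_i)=v_i$, and take the sets $A_i$ from Lemma~\ref{disjoint}.

\emph{The lower envelope is attained.} Fix $x>c_D$, and choose $\eta>0$ with $(1+\eta)\Lambda(x)<1$. Take $v_i=i^{1+\eta}$, so that $\Delta_i\geq i^\eta$. Put $g_i=s_{y_i}f_{y_i}$ and $L_i=\log v_i$. By \eqref{scale} and \eqref{sy},
$$\Psi(g_i\one_{A_i^c})\leq s_{y_i}Q_{y_i}(A_i^c)\leq CL_i^{1/b}e^{-ci^\eta}.$$
This is summable, so $G(g_i\one_{A_i^c})\to0$ a.s. The events $\{X(g_i\one_{A_i})\leq xL_i\}$ are independent. By Lemma~\ref{small}, their probabilities are at least
$$P\{X(g_i)\leq xL_i\}\geq i^{-(1+\eta)\Lambda(x)+o(1)},$$
so almost surely infinitely many of them occur. Each atom lies in at most one $A_i$, so the least index of an atom in $A_i$ tends to infinity. Lemma~\ref{poisson} then gives $ZG(g_i\one_{A_i})\leq\{1+o(1)\}X(g_i\one_{A_i})$. By \eqref{sy}, $\liminf\bar F/l\leq x/Z$. Let $x\downarrow c_D$ and combine with part b).

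\emph{The upper envelope is exceeded.} We first observe that, for disjoint sets $A_i$ and any $g_i\geq0$,
\begin{equation}\label{big}
\sum_i\Psi(g_i\one_{A_i})=\infty\quad\Longrightarrow\quad\limsup_iG(g_i)=\infty\quad\text{a.s.}
\end{equation}
Indeed, for $R\geq1$ the counts $\#\{j:\theta_j\in A_i,\ J_jg_i(\theta_j)>R\}$ are independent Poisson variables. By Lemma~\ref{scaling}, their means satisfy $\int_{A_i}\bar\nu(R/g_i)\,\dif G_0\geq c\,\Psi(g_i\one_{A_i})/R$. So infinitely many of them are nonzero, and $\limsup X(g_i)\geq R$. Lemma~\ref{poisson} now gives \eqref{big}.

Take $v_i=Ri\log i$, so that $\Delta_i\geq R\log i$, with $R$ so large that $Q_{y_i}(A_i^c)\leq Ci^{-2}$. The function $g_i=k_{y_i}/u_1(y_i)$ is a multiple of $f_{y_i}$ with $\Psi(g_i)=1/v_i\leq1$, so $g_i\leq f_{y_i}$. Hence $\Psi(g_i\one_{A_i})\geq1/v_i-Ci^{-2}$, which is not summable. By \eqref{big}, $\limsup\bar F/u_1=\infty$. Since $u_r\leq u_1$ for $r\leq1$, this proves c).

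\emph{The integral test.} Let $\Phi(\lambda)=M\lambda^D$. The ratio in d) equals $G[\psi\{V(y)\}^{-1/D}f_y]$. If the integral converges, then $\Psi\{\psi(n)^{-1/D}f_n^*\}\leq2/\psi(n)$ is summable, and the ratio tends to zero by Lemma~\ref{poisson}. If it diverges, take $v_i=Ri$, with $R$ so large that $Q_{y_i}(A_i)\geq1/2$. For $g_i=\psi(v_i)^{-1/D}f_{y_i}$ we get $\Psi(g_i\one_{A_i})\geq1/\{2\psi(Ri)\}$, and \eqref{big} applies.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{index}}: If $V$ is bounded, part a) follows from Theorem~\ref{main}~a). Otherwise, \eqref{scale} gives $l\geq a(\log V)^{1-1/b}$ and $u_2\leq aV^{2/b}$ eventually, while $V\leq C+|\log a|$ by \eqref{speed}. Theorem~\ref{main}~b) then gives a).

For b), put $\rho=\min(\beta,\alpha/D)$, and choose $u_0>0$ with $\bar K(u_0)>0$. If $s>\rho$, then
$$\Psi_y(y^s)\geq\max\big[\bar G_0(y/u_0)\,\Phi\{y^s\bar K(u_0)\},\ \bar G_0(1)\,\Phi\{y^s\bar K(y)\}\big]\to\infty.$$
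If $0<s<s'<\rho$, then $\bar K(u)\leq Cu^{-s'}$ for all $u>0$, and $\int\Phi(\sigma^{s'})\,G_0(\dif\sigma)<\infty$ because $s'D<\alpha$. By dominated convergence, $\Psi_y(y^s)\leq\int\Phi(Cy^{s-s'}\sigma^{s'})\,G_0(\dif\sigma)\to0$. Hence $-\log a(y)/\log y\to\rho$, and b) follows from a).\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{rv} a)}: Condition on the weights. Put $W_j=\sum_i\min(p_i,p_j)$ and $t_j=p_j/W_j$. Both sequences are nonincreasing, and $t_j\leq1/j$. Since $W_{2n}=2np_{2n}+\sum_{j>2n}p_j$, for every $n$ we have
$$\sum_{j>n}t_j\geq\frac{np_{2n}+\sum_{j>2n}p_j}{W_{2n}}\geq\frac12.$$
Hence $\sum_jt_j=\infty$. The variables $\xi_j=\bar G_0(\theta_j)$ are independent and uniform. For $\epsilon\in(0,1)$, consider the events
$$B_j=\{\xi_j\leq\epsilon^2t_j\},\qquad B_j'=\Big\{\sum_{i\neq j}\min(p_i,p_j)\,\one\{\xi_i\leq\epsilon^2t_j\}>\epsilon p_j\Big\}.$$
The $B_j$ are independent, and $B_j'$ is independent of $B_j$. Markov's inequality gives $P(B_j')\leq\epsilon$. Apply Lemma~\ref{count} to $N_n=\sum_{j\leq n}\one_{B_j}$ and $N_n'=\sum_{j\leq n}\one_{B_j\cap B_j'}$. With probability at least $1-\epsilon$, infinitely many of the events $B_j\setminus B_j'$ occur.

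On $B_j\setminus B_j'$, no index with $p_i\geq p_j$ contributes to the sum defining $B_j'$. Therefore $\bar G(\theta_j)\leq\epsilon p_j\leq\epsilon\,\bar G(\theta_j-)$. Along these indices $\xi_j\to0$, so $\theta_j$ tends to the right endpoint. Letting $\epsilon\downarrow0$ shows that the lower limit is zero almost surely. A regularly varying tail would instead have $\bar G(y)/\bar G(y-)\geq\bar G(y)/\bar G(y/2)\geq c$ for large $y$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{rv} b)}: Write $\sigma_j$ for the atoms. Fix a realization satisfying a), and suppose that $\bar F\in\RV_{-\rho}$. Constants in this proof may depend on the realization. From $\bar F(y)\geq p_1\bar K(y/\sigma_1)$ we get $\beta\geq\rho$. Suppose that $\beta>\rho$, and choose $s\in(\rho,\beta)$.

Potter's bounds \citep[Theorem~1.5.6]{bgt}, together with the boundedness and monotonicity of $\bar F$, give $\bar F(y/u)\leq Cu^s\bar F(y)$ for all $y>0$ and $u\geq1$. Choose $u_0\in(0,1]$ with $\bar K(u_0)>0$. Since $\bar F(u_0y)\geq\bar K(u_0)\bar G(y)$, we also have $\bar G\leq C\bar F$ on $(0,\infty)$. For $R\geq1$ and $y>0$, therefore,
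$$\bar F(y)=\E\{\bar G(y/U);\,U>0\}\leq\bar G(y/R)+C\,\E(U^s;\,U>R)\,\bar F(y),$$
where the expectations are over $U$ only. Choose $R$ so that the last coefficient is at most $1/2$. Then, for all $y>0$,
$$\bar G(y)\geq\bar F(Ry)/2\geq c\,\bar F(y/2)\geq c'\,\bar G(y/2)\geq c'\,\bar G(y-)$$
with $c'>0$. This contradicts a).\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{rv} c)}: Put $T_j=\sum_{i\neq j}J_i\bar K(\sigma_j/\sigma_i)$, so that $X(k_{\sigma_j})=J_j\bar K(1)+T_j$. Since $\bar K$ is monotone and regularly varying, for each $x>0$ there is $C_x$ with
\begin{equation}\label{doubling}
\bar K(xu)\leq C_x\bar K(u),\qquad u>0.
\end{equation}

Suppose that $\mathcal I<\infty$. By \eqref{scale},
$$\E\{1/X(f_\sigma)\}=\int_0^\infty e^{-\Psi(sf_\sigma)}\,\dif s\leq1+\int_1^\infty e^{-s^b}\,\dif s,$$
so $\E\{1/X(k_\sigma)\}\leq C/a(\sigma)$. The Mecke formula, the inequality $\min(1,u)\leq2(1-e^{-u})$ and Jensen's inequality give
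$$\E\sum_j\frac{J_j}{X(k_{\sigma_j})}=\iint\E\frac x{x\bar K(1)+X(k_\sigma)}\,\nu(\dif x)\,G_0(\dif\sigma)\leq C\int\E\,\Phi\{1/X(k_\sigma)\}\,G_0(\dif\sigma)\leq C\mathcal I.$$
So the series converges almost surely, and
$$\frac{X\{(y,\infty)\}}{X(k_y)}\leq\sum_{j:\,\sigma_j>y}\frac{J_j}{X(k_{\sigma_j})}\to0.$$
By Lemma~\ref{poisson} and \eqref{doubling}, $\bar G(y/R)=o\{\bar F(y)\}$ for every $R>0$. Splitting the mixture at $\sigma=y/R$, we get
$$|\bar F(xy)-x^{-\beta}\bar F(y)|\leq\bar F(y)\sup_{u\geq R}\Big|\frac{\bar K(xu)}{\bar K(u)}-x^{-\beta}\Big|+(1+x^{-\beta})\,\bar G(y/R).$$
Divide by $\bar F(y)$, and let $y\to\infty$ and then $R\to\infty$. This shows that $\bar F\in\RV_{-\beta}$.

Suppose now that $\mathcal I=\infty$, and fix $R\geq1$. Let $N_n$ count the indices $j$ with $\sigma_j\leq n$ and $J_j>R^2a(\sigma_j)$. It is Poisson with finite mean $\int_{(0,n]}\bar\nu\{R^2a(\sigma)\}\,G_0(\dif\sigma)$, and this mean tends to infinity by Lemma~\ref{scaling}. Let $N_n'$ count those of these indices for which $T_j>Ra(\sigma_j)$. For every $\sigma$,
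$$P\{X(k_\sigma)>Ra(\sigma)\}\leq2\,\E\{1-e^{-X(f_\sigma)/R}\}\leq2\Psi(f_\sigma/R)\leq2R^{-b},$$
so the Mecke formula gives $\E N_n'\leq2R^{-b}\,\E N_n$. By Lemma~\ref{count}, with probability at least $1-2R^{-b}$ there are arbitrarily large atoms $\sigma_j$ with $T_j\leq J_j/R$. These events decrease in $R$, so each has probability one.

Almost surely, then, there is a sequence of indices along which $\sigma_j\to\infty$ and $T_j/J_j\to0$. By Lemma~\ref{poisson} and \eqref{doubling}, along this sequence
$$\bar F(x\sigma_j)/\bar F(\sigma_j)\to\bar K(x)/\bar K(1)\qquad\text{for every }x>0.$$
The limit is bounded on $(0,\infty)$ and vanishes at infinity, so it is not a power of $x$. Hence $\bar F$ is not regularly varying.\qed

\end{document}
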